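# An Information-Theoretic Exchange Law for Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many source labels an unlabelled target sample can replace in unsupervised domain adaptation (UDA), when one unknown hypothesis labels both domains. Our first result is an exchange law for any finite hypothesis space $\mathcal F$. Suppose that a learner who knows the target marginal reaches risk $\epsilon$ with confidence $1-\delta$ from $n$ labels. Then a learner who does not know it reaches risk about $\rho>2\epsilon$ from $N$ further labels and $m$ unlabelled target points, essentially once $m\,\mathrm{kl}(\rho\|\epsilon)+(N/n)\log(1/\delta)$ exceeds $\log|\mathcal F|$. In the worst case, the first coefficient is asymptotically exact and the second is correct within a factor $1.39$. Our second result is the exact limiting minimax risk of halfspaces under a Gaussian mean shift in dimension $d$. For a KL divergence $K$ of order $\log d$, adaptation takes about $de^K$ labels without target data, and as few as about $e^K$ with it. The optimal method projects the target inputs, whereas aligning the marginals fails.

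## 1 Introduction

This paper studies *unsupervised domain adaptation (UDA)*, in which a learner receives labelled examples from a source domain and unlabelled examples from a target domain, and is evaluated on the target domain.

The unlabelled sample is the learner's only view of the target, yet its statistical value is poorly understood. Wang & Mao (2023) ask what role this sample should play, and whether KL-based alignment of the marginals (Nguyen et al., 2022) makes adequate use of it. Their bounds depend on the target sample through a mutual information term. However, they also contain a divergence between the domains that no amount of data reduces. Being upper bounds, they also cannot show that target data is ever needed. In fact, for well-specified models under covariate shift, several minimax results suggest that it is not (Hanneke & Kpotufe, 2019; Ge et al., 2024).

In this paper, we answer both questions for noiseless classification under covariate shift. We measure the value of target data in source labels, against a reference learner tailored to the target marginal. We first show that ignorance of the target costs at most $\log|\mathcal F|$ nats, which can be paid with any combination of unlabelled points and extra labels. The algorithm uses the target sample to learn a least favourable prior, and a converse shows that this accounting is sharp in the worst case. For VC dimension $d$ and fixed accuracy, the largest possible saving in labels is a factor $\Theta(d)$. We then show that a saving of $d^{1-o(1)}$ already occurs for halfspaces under a Gaussian mean shift. There we obtain the limiting minimax risk in closed form, together with a linear-time algorithm that approaches it. On the instances that make target data necessary, an aligned predictor with small source risk does no better than guessing.

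## 2 Related Work

**Domain Adaptation** Classical bounds control the target risk by the source risk and a discrepancy between the domains (Ben-David et al., 2010). Ben-David & Urner (2012) show that unlabelled target data helps when the hypothesis space fits only the target, with sample sizes that grow with the size of the input space. Our hypothesis space fits both domains, so positive importance weights do not even change the set of empirical risk minimizers. Hanneke & Kpotufe (2019) find that unlabelled data does not improve minimax rates over classes defined by transfer exponents. Ge et al. (2024) prove that source-only maximum likelihood is optimal in smooth well-specified models for large samples. Our results are compatible with these, since we compare learners target by target and let the dimension grow. Methods that use target inputs have guarantees in regression and related models (Lei et al., 2021; Weill & Wang, 2026; Yamamoto & Wainwright, 2026). To our knowledge, neither the exchange law nor the Gaussian minimax formula has appeared before.

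**Semi-Supervised Learning** Without domain shift, knowing the marginal can reduce the label complexity (Darnstädt et al., 2013). The closest work to Section 4 is Golovnev et al. (2019), who prove a separation of the order of the VC dimension for coordinate projections. Our converse uses their class and a version of their planted product distributions. In our setting the source marginal is known, so the gain comes from the target alone, and we find the trade-off at finite unlabelled sample sizes. Exact asymptotics for Gaussian mixtures without shift are given by Lelarge & Miolane (2019). There the marginal determines the best classifier up to sign, whereas we assume no link between the two.

**Information-Theoretic Tools** We use the decoupling inequality of Russo & Zou (2016) and Xu & Raginsky (2017), which also underlies Wang & Mao (2023), to prove a *lower* bound. We also use soft covering (Wyner, 1975; Cuff, 2013). Solving games by multiplicative weights is due to Freund & Schapire (1999), and Gupta et al. (2020) compute minimax estimators by online learning. The scale $e^{\mathrm{KL}}$ is familiar from importance sampling (Chatterjee & Diaconis, 2018).

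## 3 Preliminary

Let $\mathcal F$ be a space of hypotheses $\mathcal X\to\{0,1\}$. The source distribution $\mu$ and the target distribution $\mu'$ have input marginals $P$ and $Q$. We assume no overlap between these marginals.

**Assumption 1 (Common Labelling).** There is an unknown $h\in\mathcal F$ such that $Y=h(X)$ in both domains.

The risks of a predictor $f$ are $R_\mu(f)\triangleq P(f\ne h)$ and $R_{\mu'}(f)\triangleq Q(f\ne h)$. A UDA algorithm receives an i.i.d. labelled source sample $S$ and an independent unlabelled sample $S'=(X'_1,\dots,X'_m)\sim Q^{\otimes m}$. It may be randomized, and its output $\hat f$ need not belong to $\mathcal F$. Unless stated otherwise it knows $P$, which isolates the value of target data from that of unlabelled source data.

**Definition 3.1 (Adaptable Target).** The marginal $Q$ is *$(n,\epsilon,\delta)$-adaptable* if some learner $\mathcal B$, which may depend on $Q$ and uses $n$ labelled source examples, has target risk at most $\epsilon$ with probability at least $1-\delta$, for every $h\in\mathcal F$.

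Logarithms are natural, and $\mathrm{kl}(a\|b)\triangleq a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. As usual, we suppress measurability conditions for infinite VC classes.

## 4 Bounds on the Exchange between Source Labels and Target Data

Throughout this section, $0<\delta\le\epsilon\le1/4$. The algorithm has $n+N$ labelled examples, split into $S_1$ of size $n$ and $S_2$ of size $N$. In Sections 4.1 and 4.2, $|\mathcal F|=M\ge2$.

### 4.1 Upper Bounds via a Target-Dependent Prior

For a prior $\pi$ on $\mathcal F$ and a labelled sample $s$, let $f_{\pi,s}$ be the $\pi$-weighted majority vote of the hypotheses consistent with $s$. Define
$$e_\pi(g,x)\triangleq\Pr\big[f_{\pi,S_g}(x)\ne g(x)\big],$$
where $S_g$ consists of $n$ draws from $P$ labelled by $g$. Computing this quantity requires neither $Q$ nor any real label.

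**Algorithm 1.** The parameters are $0<\bar\epsilon<\rho<1$, and $\lambda=\log\frac{\rho(1-\bar\epsilon)}{\bar\epsilon(1-\rho)}$.

1. Set $G_0\equiv0$. For $j=1,\dots,m$, let $\pi_j(g)\propto e^{\lambda G_{j-1}(g)}$ and $G_j(g)=G_{j-1}(g)+e_{\pi_j}(g,X'_j)$.
2. Let $\mathcal E=\{g\in\mathcal F:G_m(g)\ge\rho m\}$. If a member of $\mathcal E$ is consistent with $S_2$, output the first such member.
3. Otherwise output $f_{\pi_J,S_1}$, with $J$ uniform on $\{1,\dots,m\}$.

Step 1 moves prior mass to the hypotheses that the current rule would handle badly on the target. With enough target data, this step alone suffices.

**Theorem 4.1.** *Suppose that some learner with $n$ labels has expected target risk at most $\bar\epsilon$ under $Q$, for every $h\in\mathcal F$. If $m\,\mathrm{kl}(\rho\|\bar\epsilon)\ge\log M$, then $\mathbb E R_{\mu'}(f_{\pi_J,S_1})\le\rho$ for every $h\in\mathcal F$.*

With less target data, a set $\mathcal E$ of badly handled hypotheses remains. Each target point shrinks our bound on its expected size by a constant factor, and the extra labels only have to search $\mathcal E$. The two resources therefore add.

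**Theorem 4.2.** *Let $2\epsilon<\rho<1$ and run Algorithm 1 with $\bar\epsilon=\epsilon+\delta$. For every $(n,\epsilon,\delta)$-adaptable $Q$ and every $h\in\mathcal F$,*
$$\mathbb E R_{\mu'}(\hat f)\le\rho+\eta_m+\exp\Big(\log M-m\,\mathrm{kl}(\rho\|\epsilon+\delta)-\frac Nn\log\frac1{2\delta}\Big),$$
*where $\eta_0=0$ and $\eta_m=\sqrt{\rho m+1}/(2m)$ for $m\ge1$.*

### 4.2 Lower Bounds via Soft Covering

**Theorem 4.3.** *Let $\epsilon<\rho\le1/2$, $\delta\ge2^{-n}$ and $\beta=(1-\delta^{1/n})\log4$. There are a class of size $M$, a source marginal, and $M$ targets that are all $(n,\epsilon,\delta)$-adaptable, with the following property. If*
$$\Delta\triangleq\log(\epsilon M)-m\,\mathrm{kl}(\rho\|\epsilon)-(n+N)\beta>0,$$
*then every UDA algorithm has, for one of these targets and some $h$,*
$$\mathbb E R_{\mu'}(\hat f)\ge\rho-\frac{4\big(\log M+m\rho\log^2(1/\epsilon)\big)}{\Delta^2}-\frac12e^{-\Delta/4}.$$

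To compare the two bounds, let $\mathsf W=\sup_{\mathcal F,P}\inf_{\hat f}\sup_{Q,h}\mathbb E R_{\mu'}(\hat f)$, where $|\mathcal F|=M$ and $Q$ ranges over the $(n,\epsilon,\delta)$-adaptable targets.

**Corollary 4.1 (Exchange Law).** *Fix $2\epsilon<\rho\le1/2$. Let $M\to\infty$ and $\delta\to0$, with $\delta\ge2^{-n}$ and $\log(1/\delta)=o(\log M)$. Suppose that*
$$\frac m{\log M}\to a<\infty,\qquad\frac{N\log(1/\delta)}{n\log M}\to\ell<\infty.$$
*If $a\,\mathrm{kl}(\rho\|\epsilon)+\ell>1$, then $\limsup\mathsf W\le\rho$. If $a\,\mathrm{kl}(\rho\|\epsilon)+\ell\log4<1$, then $\liminf\mathsf W\ge\rho$. When $\delta=2^{-n}$, the factor $\log4$ can be replaced by $1$.*

**Remark 4.1.** On this worst-case frontier, one unlabelled point replaces about $n\,\mathrm{kl}(\rho\|\epsilon)/\log(1/\delta)$ labels. Its value is thus proportional to the number of labels that adaptation would need even with a known target.

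### 4.3 Bounds for VC Classes

Standard tools extend both ends of the trade-off to infinite classes and to an unknown source marginal.

**Theorem 4.4.** *Let $\mathcal F$ have VC dimension $d\ge1$, and let $P$ be known only to lie in a family $\mathcal P$. Suppose that $Q$ is $(n,\epsilon,\delta)$-adaptable with one learner $\mathcal B$ for all $P\in\mathcal P$. The following hold for a universal constant $C$.*

*(i) If $m\ge C(d\log\frac1\epsilon+\log\frac1\delta)/\epsilon$ and $N=0$, an algorithm that does not know $Q$ has target risk at most $11\epsilon$ with probability at least $1-2\delta$.*

*(ii) If $N\ge Cn(d\log(4n)+\log\frac1\delta)$, then with probability at least $1-\delta$ every hypothesis consistent with $S$ has target risk at most $2\epsilon$. If $P$ is known, an algorithm with $m=0$ achieves this risk and confidence when $N\ge Cn(d+\log\frac1\delta)$.*

**Remark 4.2.** The class in Theorem 4.3 has VC dimension $d=\lfloor\log_2M\rfloor$. Fix $\epsilon,\delta$ and take $\rho=1/2$. For a small constant $c_0>0$, no algorithm with $c_0dn$ labels and $c_0d$ target points has worst-case risk below $1/2-o(1)$. So for known $P$, and up to constant factors in the risk, the largest saving in labels that target data can bring is $\Theta(d)$.

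## 5 Minimax Risk under Gaussian Shift and Applications

The class in Theorem 4.3 is built for the purpose. We now show that nearly the same saving occurs in one of the simplest models of domain shift.

### 5.1 The Limiting Minimax Risk

Let $P=\mathcal N(0,\mathrm I_d)$ and $Q_\theta=\mathcal N(\theta,\mathrm I_d)$. Let $\mathcal F$ consist of all halfspaces $h(x)=\mathbb 1\{\langle w,x\rangle>t\}$ with $\|w\|=1$ and $t\in\mathbb R$. Then $\mathrm{D_{KL}}(\mu'\|\mu)=\mathrm{D_{KL}}(\mu\|\mu')=\|\theta\|^2/2$. From now on $n$ is the total number of labels. For a divergence budget $K$, put $s=\sqrt{2K}$ and
$$\mathcal R(n,m)\triangleq\inf_{\hat f}\ \sup_{\|\theta\|\le s}\ \sup_{h\in\mathcal F}\ \mathbb E R_{\mu'}(\hat f).$$
We allow $m=\infty$, meaning that $\theta$ is given to the learner.

**Theorem 5.1.** *Let $d\to\infty$ with*
$$\frac K{\log d}\to\kappa\in(0,\infty),\qquad\frac{\log n}{\log d}\to\nu\in[0,\infty),\qquad\frac{2Km}d\to c\in[0,\infty].$$
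*Put $b=c/(1+c)$, with $b=1$ if $c=\infty$. Then*
$$\lim\mathcal R(n,m)=\begin{cases}\dfrac12,&\nu<\kappa,\\[6pt]\dfrac1\pi\arccos\sqrt{\dfrac{b\,(\nu-1)_+}{\kappa}},&\kappa<\nu<\kappa+1,\\[10pt]0,&\nu>\kappa+1.\end{cases}$$

Below about $e^K$ labels nothing helps, and above about $de^K$ labels target data is unnecessary. In between, no algorithm with $m=o(d/K)$ beats guessing in the worst case. With $m\gg d/K$ and $\kappa\ge1$, the limit is at most $\frac1\pi\arcsin\kappa^{-1/2}$ throughout this range.

**Corollary 5.1.** *Fix $\epsilon\in(0,1/2)$, and let $K$ and $m$ be as above. The least $n$ with $\mathcal R(n,m)\le\epsilon$ is $d^{\nu^*+o(1)}$, where*
$$\nu^*=\max\Big\{\kappa,\ 1+\kappa\min\Big\{1,\frac{\cos^2(\pi\epsilon)}b\Big\}\Big\}$$
*and the minimum is $1$ when $b=0$.*

**Remark 5.1.** Target data lowers this exponent exactly when $c>\cot^2(\pi\epsilon)$. If $c=\infty$ and $\kappa\sin^2(\pi\epsilon)\ge1$, the exponent falls from $\kappa+1$ to $\kappa$. Halfspaces therefore meet both thresholds of Theorem 4.4 up to factors $d^{o(1)}$.

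### 5.2 Target Projection as Variance Reduction

The algorithm behind Theorem 5.1 starts from a version of the averaging estimator for halfspaces (Servedio, 1999):
$$\hat t=\bar\Phi^{-1}\Big(\frac1n\sum_{i=1}^nY_i\Big),\qquad\hat w=\frac1{n-1}\sum_{i=2}^n(Y_i-Y_1)X_i,\qquad\psi(x)=\langle\hat w,x\rangle-\hat t\varphi(\hat t).$$
Let $\tilde\theta$ be the mean of the first $m'=\lceil m/\log d\rceil$ target points, and let $\hat v$ be the mean of the others, normalized to unit length. Define the projection
$$\Pi(x)=\tilde\theta+\langle x-\tilde\theta,\hat v\rangle\hat v.$$

**Algorithm 2.** The parameters are constants $0<\tau\le\tau_1$.

1. If $|\hat t|>\tau_1s$, output the majority source label.
2. If $|\hat t|\le\tau s$, output $\mathbb 1\{\psi(x)>0\}$.
3. Otherwise output $\mathbb 1\{\psi(\Pi(x))>0\}$.

The running time is $O((n+m)d)$. The variance of $\psi(x)$ scales with $\|x\|^2$, which is about $d$ for a target input. After projection the squared norm is $O(\log^2d)$, and this is where the factor $d$ is saved.

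### 5.3 Limits of KL Guided Marginal Alignment

In the middle regime, our lower bound uses halfspaces whose boundary passes through $\theta$, with $t\to\infty$. An argument of Zhao et al. (2019) applies to them. Let $f$ act on a possibly stochastic representation $T$ with $\mathrm{D_{KL}}(P_{T'}\|P_T)\le\eta$, where $T'$ is the target representation. Data processing and Pinsker's inequality give $\Pr[f(X')=1]\le\Pr[f(X)=1]+\sqrt{\eta/2}$. The true positive rates are $\bar\Phi(t)$ on the source and $1/2$ on the target. Hence
$$R_\mu(f)+R_{\mu'}(f)\ge\tfrac12-\bar\Phi(t)-\sqrt{\eta/2}.$$
Any method that drives both the source risk and the marginal divergence to zero has target risk at least $1/2-o(1)$ here. For large $\kappa$ and $c$, these are instances where target data is both necessary and sufficient for small risk.

## 6 Conclusion

We have shown that unlabelled target data and source labels are interchangeable in the worst case, at an explicit rate. Even in a well-specified model, target data can save a factor of the order of the dimension in labels, and for halfspaces under Gaussian shift its effect on the limiting risk is known exactly. Our results assume noiseless labels. They leave open the factor $\log4$ in Corollary 4.1 and the boundary cases $\nu\in\{\kappa,\kappa+1\}$ of Theorem 5.1. We also make no claim that Algorithm 1 is efficient.

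# Appendix

## A Some Useful Lemmas

**Lemma A.1 (Decoupling).** *Let $\Xi$ be a standard Gaussian vector, let $Y$ take finitely many values, and let $\Xi^\circ$ be a copy of $\Xi$ independent of $Y$. If each $F_y$ is $L$-Lipschitz, then $|\mathbb EF_Y(\Xi)-\mathbb EF_Y(\Xi^\circ)|\le L\sqrt{2H(Y)}$.*

*Proof.* Gaussian concentration gives $\log\mathbb Ee^{\lambda(F_y(\Xi)-\mathbb EF_y(\Xi))}\le\lambda^2L^2/2$ for all real $\lambda$ (Boucheron et al., 2013). The Donsker–Varadhan formula then gives $\lambda\,\mathbb E[F_Y(\Xi)-F_Y(\Xi^\circ)]\le I(\Xi;Y)+\lambda^2L^2/2$. Use $I(\Xi;Y)\le H(Y)$ and optimize over $\lambda$. ∎

**Lemma A.2 (Soft Covering).** *Let $\Lambda_1,\dots,\Lambda_M\ge0$ be i.i.d. with mean $1$. For any $T>0$,*
$$\frac12\mathbb E\Big|\frac1M\sum_v\Lambda_v-1\Big|\le\mathbb E[\Lambda_1\mathbb 1\{\Lambda_1>T\}]+\frac12\sqrt{T/M}.$$

*Proof.* Split each $\Lambda_v$ according to whether it exceeds $T$, and centre both parts. The average of the large parts has $L^1$ norm at most $2\mathbb E[\Lambda_1\mathbb 1\{\Lambda_1>T\}]$. The average of the small parts has variance at most $T/M$. ∎

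**Lemma A.3 (VC Bounds).** *Let $\mathcal F$ have VC dimension $d$ and let $\alpha,\delta\le1/4$. The following hold for a universal constant $C$.*

*(a) (Vapnik, 1998.) Let $\hat D$ be the empirical distribution of at least $C(d\log\frac1\alpha+\log\frac1\delta)/\alpha$ draws from $D$. With probability at least $1-\delta$, all $g,g'\in\mathcal F$ satisfy*
$$\hat D(g\ne g')\le2D(g\ne g')+\alpha,\qquad D(g\ne g')\le2\hat D(g\ne g')+\alpha.$$

*(b) (Hanneke, 2016.) Some learner, given at least $C(d+\log\frac1\delta)/\alpha$ draws from $D$ labelled by $h\in\mathcal F$, returns $f$ with $D(f\ne h)\le\alpha$ with probability at least $1-\delta$.*

The next lemma is Le Cam's two-point argument.

**Lemma A.4.** *If $Q$ is $(n,\epsilon,\delta)$-adaptable and $g,h\in\mathcal F$ satisfy $Q(g\ne h)>2\epsilon$, then $(1-P(g\ne h))^n\le2\delta$.*

*Proof.* Run $\mathcal B$ twice with the same inputs and random seed, once with labels from $g$ and once with labels from $h$. With probability $(1-P(g\ne h))^n$ the labels coincide, and so do the outputs. A common output cannot be within $\epsilon$ of both hypotheses, so one of the two runs fails. ∎

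## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

Fix a prior $\pi$. For every observed sample and every $x$, the weighted majority minimizes the posterior probability of error. Its average risk is therefore at most that of the assumed learner:
$$\mathbb E_{X'\sim Q}\sum_g\pi(g)e_\pi(g,X')\le\bar\epsilon.\tag{1}$$

Let $\Psi_j=\sum_ge^{\lambda G_j(g)}$. Since $e^{\lambda u}\le1+(e^\lambda-1)u$ on $[0,1]$,
$$\Psi_j\le\Psi_{j-1}\Big(1+(e^\lambda-1)\sum_g\pi_j(g)e_{\pi_j}(g,X'_j)\Big).$$
Both $\pi_j$ and $\Psi_{j-1}$ depend only on $X'_1,\dots,X'_{j-1}$. By (1),
$$\mathbb E\Psi_m\le M\big(1+(e^\lambda-1)\bar\epsilon\big)^m=M\Big(\frac{1-\bar\epsilon}{1-\rho}\Big)^m.$$
As $\lambda\rho-\log\frac{1-\bar\epsilon}{1-\rho}=\mathrm{kl}(\rho\|\bar\epsilon)$, we obtain
$$\mathbb E\sum_ge^{\lambda(G_m(g)-\rho m)}\le Me^{-m\,\mathrm{kl}(\rho\|\bar\epsilon)}.\tag{2}$$

By the assumption on $m$, the right side is at most $1$. Keeping only $g=h$ and applying Jensen's inequality gives $\mathbb EG_m(h)\le\rho m$. Since $X'_j$ is independent of $\pi_j$ and $S_1$, we have $\mathbb ER_{\mu'}(f_{\pi_J,S_1})=\mathbb EG_m(h)/m\le\rho$. ∎

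### B.2 Proof of Theorem 4.2

The learner $\mathcal B$ has expected risk at most $\bar\epsilon=\epsilon+\delta$. So (2) holds, and $\mathbb E|\mathcal E|\le Me^{-m\,\mathrm{kl}(\rho\|\bar\epsilon)}$.

Let $B$ be the event that some $g\in\mathcal E$ with $Q(g\ne h)>2\epsilon$ is consistent with $S_2$. The set $\mathcal E$ is independent of $S_2$. By Lemma A.4 and a union bound,
$$\Pr[B]\le\mathbb E|\mathcal E|\,(2\delta)^{N/n},$$
which is at most the exponential term in the theorem. Outside $B$, any output of Step 2 has risk at most $2\epsilon<\rho$. If $m=0$, then $\mathcal E=\mathcal F$ contains $h$, so Step 2 always returns and we are done.

For $m\ge1$, write $e_j=e_{\pi_j}(h,X'_j)$ and $\bar e_j=\mathbb E[e_j\mid X'_1,\dots,X'_{j-1}]$. Put
$$I_j=\mathbb 1\{G_{j-1}(h)<\rho m\},\qquad D=\sum_{j=1}^mI_j(\bar e_j-e_j).$$
This is a sum of martingale differences. Since $e_j\in[0,1]$,
$$\mathbb ED^2\le\mathbb E\sum_jI_je_j\le\rho m+1.$$
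Thus $\mathbb ED_+=\frac12\mathbb E|D|\le m\eta_m$.

Step 3 is reached only if $h\notin\mathcal E$, in which case every $I_j$ equals $1$. The pair $(J,S_1)$ is independent of $(S',S_2)$. So, given $(S',S_2)$, the expected risk of Step 3 is
$$\frac1m\sum_j\bar e_j=\frac{G_m(h)+D}m\le\rho+\frac{D_+}m.$$
In all cases, the conditional expected risk is at most $\rho+D_+/m+\mathbb 1_B$. Taking expectations proves the theorem. ∎

### B.3 Proof of Theorem 4.3

**Construction.** Let $\mathcal X=\{0,1\}^M$ and $h_v(x)=x_v$ for $v=1,\dots,M$. Put $q=2(1-\delta^{1/n})\le1$, so that $\beta=q\log2$. With probability $q$ a source input is *informative* and is uniform on $\mathcal X$. Otherwise it is the zero vector. We tell the algorithm which inputs are informative. Under $Q_v$ the coordinates are independent, coordinate $v$ is Bernoulli($\rho$), and the others are Bernoulli($\epsilon$).

For $Q_v$, let $\mathcal B$ output $h_v$ if it is consistent with the sample, and the constant $0$ otherwise. If $h=h_v$, its risk is zero. If $h\ne h_v$, it outputs $0$ with probability $1-(1-q/2)^n=1-\delta$, and then has risk $\epsilon$. So each $Q_v$ is adaptable.

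**Comparison with a null law.** Let $\mathbb P_v$ be the joint law of the training data and a test pair $(X'_0,Y'_0)$ when $Q=Q_v$ and $h=h_v$. Define $\mathbb P_0$ by keeping the law of the source inputs and indicators and making the following independent draws:

- informative examples get fair labels, and the others get label $0$;
- all coordinates of $X'_0,\dots,X'_m$ are Bernoulli($\epsilon$);
- $Y'_0$ is Bernoulli($\rho$).

Under $\mathbb P_0$, every algorithm errs on the test pair with probability at least $\rho$. So it suffices to bound $\mathrm{TV}(\frac1M\sum_v\mathbb P_v,\mathbb P_0)$.

Write $p_a$ for the Bernoulli($a$) mass function. Then
$$\Lambda_v\triangleq\frac{d\mathbb P_v}{d\mathbb P_0}=\prod_{i\text{ informative}}2\cdot\mathbb 1\{X_{i,v}=Y_i\}\ \prod_{j=1}^m\frac{p_\rho(X'_{j,v})}{p_\epsilon(X'_{j,v})}\cdot\frac{\mathbb 1\{X'_{0,v}=Y'_0\}}{p_\epsilon(Y'_0)}.$$
Under $\mathbb P_0$, given the indicators and all labels, the $\Lambda_v$ are i.i.d. with mean $1$. Applying Lemma A.2 conditionally with $T=Me^{-\Delta/2}$ bounds the total variation by
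$$\mathbb P_1[\Lambda_1>T]+\tfrac12e^{-\Delta/4}.$$

Under $\mathbb P_1$ we have $\log\Lambda_1\le\log(1/\epsilon)+\Sigma$, where $\Sigma$ is the logarithm of the first two products. It is a sum of independent terms, with
$$\mathbb E\Sigma=(n+N)\beta+m\,\mathrm{kl}(\rho\|\epsilon),$$
$$\operatorname{Var}\Sigma\le(n+N)q\log^22+m\rho\log^2\frac{\rho(1-\epsilon)}{\epsilon(1-\rho)}\le\log M+m\rho\log^2\frac1\epsilon.$$
The last step uses $\Delta>0$ and $\epsilon<\rho\le1/2$. The event $\Lambda_1>T$ implies $\Sigma-\mathbb E\Sigma>\Delta/2$. Chebyshev's inequality now gives the stated bound for the risk averaged over $v$, and hence for some $v$. ∎

### B.4 Proof of Corollary 4.1

The exponent in Theorem 4.2 equals $(1-a\,\mathrm{kl}(\rho\|\epsilon)-\ell+o(1))\log M$. If $a>0$ then $\eta_m\to0$, and if $a=0$ we discard the target sample. This proves the upper bound.

For the lower bound, $\beta\le\log4\cdot\log(1/\delta)/n$, and $\beta=\log(1/\delta)/n$ when $\delta=2^{-n}$. The stated condition therefore gives $\Delta=\Omega(\log M)$. Since $m=O(\log M)$, both error terms in Theorem 4.3 vanish. ∎

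### B.5 Proof of Theorem 4.4

(i) Let $\hat Q$ be the empirical target distribution. Using only $S'$, choose a marginal $\tilde Q$ that is adaptable with one learner for all of $\mathcal P$ and satisfies the inequalities of Lemma A.3(a) with $(D,\hat D,\alpha)=(\tilde Q,\hat Q,\epsilon)$. With probability at least $1-\delta$, the true $Q$ is one such choice.

Run the learner of $\tilde Q$ on $S_1$, and output any $g\in\mathcal F$ within $\tilde Q$-distance $\epsilon$ of its answer. Except with further probability $\delta$, the true $h$ is within that distance too. Then $\tilde Q(g\ne h)\le2\epsilon$, so $\hat Q(g\ne h)\le5\epsilon$ and $Q(g\ne h)\le11\epsilon$.

(ii) If $P(g\ne h)\le1/(4n)$, then $(1-P(g\ne h))^n\ge3/4>2\delta$. Lemma A.4 then gives $Q(g\ne h)\le2\epsilon$. The first claim follows from Lemma A.3(a) with $\alpha=1/(4n)$. For the second, apply Lemma A.3(b) with $\alpha=1/(8n)$, and output any $g\in\mathcal F$ within $P$-distance $1/(8n)$ of the result. ∎

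## C Omitted Proofs in Section 5

Throughout, $\tau_0=\sqrt{(\nu-1)_+/\kappa}$. Note that $s^2=(2\kappa+o(1))\log d$.

### C.1 Proof of Theorem 5.1: Lower Bounds

**The case $\nu<\kappa$.** Choose $\gamma\in(0,1)$ with $\kappa\gamma^2>\nu$, and let $\theta=(s,0,\dots,0)$. The halfspaces $\{x_1>\gamma s\}$ and $\{x_1>2s\}$ label the source sample identically with probability at least $1-ne^{-\gamma^2K}\to1$. They disagree on a set of target mass $1-o(1)$. So the two expected risks of any algorithm sum to at least $1-o(1)$.

**The case $\kappa<\nu<\kappa+1$.** Fix $\tau\in(\tau_0,1)$, and then $\gamma\in(0,1)$ with $\tau\gamma^2>\tau_0$.

*Step 1: the prior.* Let $a,a'$ be independent $\mathcal N(0,\mathrm I_d)$ vectors and let $\sigma=\gamma s/\sqrt d$. Set
$$\theta=\sigma a,\qquad\omega=\tau a+\sqrt{1-\tau^2}\,a',\qquad w=\frac\omega{\|\omega\|},\qquad t=\langle w,\theta\rangle.$$
Since $\Pr[\|\theta\|>s]\to0$, it suffices to bound the average risk under this prior.

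For $0<m<\infty$, let $\bar X'$ be the target sample mean, and put $z=\bar X'/\sqrt{\sigma^2+1/m}$ and $b_d=m\sigma^2/(1+m\sigma^2)$. Then $z$ is standard Gaussian, and Gaussian conditioning gives
$$a=\sqrt{b_d}\,z+\sqrt{1-b_d}\,\xi,$$
with $\xi$ standard Gaussian and independent of $S'$. The same representation holds for $m=0$, with $b_d=0$ and an independent $z$. It also holds for $m=\infty$, with $b_d=1$, $z=a$ and an independent $\xi$. In every case $\limsup b_d\le b$.

Let $\mathcal G$ consist of $S'$, $z$, the source inputs and the algorithm's random seed. The vector $\Xi=(\xi,a')$ is standard Gaussian and independent of $\mathcal G$. The output $\hat f$ is a function of $\mathcal G$ and the labels $Y^n$.

*Step 2: the labels have little entropy.* By Chernoff bounds, $\langle\omega,a\rangle/d$ and $\|\omega\|^2/d$ lie within any fixed distance of $\tau$ and $1$, except with probability $e^{-\Omega(d)}$. So $t\ge\tau\gamma^2s$ except with that probability, and
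$$\Pr[Y_1=1]\le e^{-\tau^2\gamma^4K}+e^{-\Omega(d)}.$$
Binary entropy is increasing on $[0,1/2]$ and at most $p\log(e/p)$. Hence
$$H(Y^n)\le nH(Y_1)\le d^{\nu-\kappa\tau^2\gamma^4+o(1)}\le d^{1-\Omega(1)}.\tag{3}$$

*Step 3: removing the labels.* Let $R(f;\theta,w)$ be the risk of $f$ under $Q_\theta$ when the labels are $\mathbb 1\{\langle w,x-\theta\rangle>0\}$. Moving $\theta$ to $\theta'$ changes the input law by at most $\|\theta-\theta'\|/\sqrt{2\pi}$ in total variation, and changes the labels on a set of at most that mass. Moving $w$ to $w'$ changes the labels on a set of mass $\angle(w,w')/\pi\le\|w-w'\|$. So for every $f$,
$$|R(f;\theta,w)-R(f;\theta',w')|\le\|\theta-\theta'\|+\|w-w'\|.$$

Let $\chi(\omega)=\min\{1,\|\omega\|/\sqrt d\}$. This function is $d^{-1/2}$-Lipschitz, and
$$\chi(\omega)\Big\|\frac\omega{\|\omega\|}-\frac{\omega'}{\|\omega'\|}\Big\|\le\frac{2\|\omega-\omega'\|}{\sqrt d}.$$
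Given $\mathcal G$, the maps $\Xi\mapsto\theta$ and $\Xi\mapsto\omega$ are Lipschitz with constants $\sigma$ and $1$. So for every $f$, the product $\chi(\omega)R(f;\theta,w)$ is $L$-Lipschitz in $\Xi$, with $L=\sigma+3/\sqrt d=O(\sqrt{\log d/d})$.

Apply Lemma A.1 given $\mathcal G$, and then Jensen's inequality. Replacing $\Xi$ by an independent copy, while keeping $\hat f$ and $z$, changes the expectation of this product by at most $L\sqrt{2H(Y^n)}$. By (3), this is $o(1)$. Also $\mathbb E[1-\chi(\omega)]\to0$. At a cost of $o(1)$ in risk, we may therefore assume that $\Xi$ is independent of $(\hat f,z)$.

*Step 4: the risk without labels.* Write the test input as $x=\theta+g$, with $g$ an independent standard Gaussian vector. Its label is $\mathbb 1\{\langle\omega,g\rangle>0\}$. Define $\alpha\to0$ by $\tan\alpha=\sigma\sqrt{1-b_d}$, and put
$$U=g\cos\alpha+\xi\sin\alpha,\qquad V=\xi\cos\alpha-g\sin\alpha.$$
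Then $U,V,a'$ are independent standard Gaussians, jointly independent of $(\hat f,z)$. Moreover, $x=\sigma\sqrt{b_d}\,z+U/\cos\alpha$. With $r=\tau\sqrt{b_d}$, let
$$\tilde\omega=rz+\tau\sqrt{1-b_d}\,V+\sqrt{1-\tau^2}\,a'=rz+\sqrt{1-r^2}\,\zeta,$$
where $\zeta$ is standard Gaussian and independent of $(\hat f,z,U)$.

We have
$$\langle V,U\rangle-\langle\xi,g\rangle=(\cos2\alpha-1)\langle\xi,g\rangle+\sin\alpha\cos\alpha\,(\|\xi\|^2-\|g\|^2)=O_P(\alpha\sqrt d).$$
The terms $\langle z,U-g\rangle$ and $\langle a',U-g\rangle$ are also $O_P(\alpha\sqrt d)$, because $z$ and $a'$ are independent of $U-g$. Thus $\langle\tilde\omega,U\rangle-\langle\omega,g\rangle=o_P(\sqrt d)$. Since $\langle\omega,g\rangle/\sqrt d$ converges in law to $\mathcal N(0,1)$, the label equals $\mathbb 1\{\langle\tilde\omega,U\rangle>0\}$ with probability $1-o(1)$.

The prediction $\hat f(x)$ is a function of $(\hat f,z,U)$. Given these, a best guess of $\mathbb 1\{\langle\tilde\omega,U\rangle>0\}$ is $\mathbb 1\{\langle z,U\rangle>0\}$. Given $U$ alone, the two inner products are centred Gaussians with correlation $r$, so their signs differ with probability $\arccos(r)/\pi$. We conclude that
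$$\liminf\mathcal R(n,m)\ge\tfrac1\pi\arccos(\tau\sqrt b).$$
Letting $\tau\downarrow\tau_0$ gives the claim. ∎

### C.2 Proof of Theorem 5.1: Upper Bounds

A random constant prediction has expected risk $1/2$. This leaves two cases, in which we run Algorithm 2.

- If $\nu>\kappa+1$, take $\tau=\tau_1>1$ with $\kappa\tau_1^2<\nu-1$. Rule 3 is then never used.
- If $\kappa<\nu<\kappa+1$, $\tau_0>0$ and $c>0$, take $\tau\in(0,\tau_0)$ and $\tau_1>1$ with $\kappa\tau_1^2<\nu$. When $m=\infty$, the learner simulates $d$ target points.

In both cases $\kappa\tau^2<\nu-1$ and $\kappa\tau_1^2<\nu$. Take any sequence of instances $(\theta,w,t)$ and put $u=\langle w,\theta\rangle-t$. It suffices to bound the risk along subsequences on which
$$|t|/s\to\tau_*\in[0,\infty],\qquad u\to u_*\in[-\infty,\infty],\qquad\|\theta\|/s\to\sigma_*\in[0,1].$$
Flipping all labels negates $\hat t$ and $\psi$, so we may assume $t\ge0$. The test input is $x=\theta+g$, and its label is $\mathbb 1\{u+\langle w,g\rangle>0\}$.

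*Step 1: the threshold.* Let $\hat p=\frac1n\sum_iY_i$. If $\tau_*>\tau_1$, Markov's inequality gives
$$\Pr[\hat t\le\tau_1s]\le\bar\Phi(t)/\bar\Phi(\tau_1s)\to0.$$
If $\tau_*\le\tau_1$, then $n\bar\Phi(t)$ and $n\varphi(t)$ both equal $d^{\nu-\kappa\tau_*^2+o(1)}$, and the exponent is positive. So $\hat p/\bar\Phi(t)=1+O_P(d^{-\eta})$ for some $\eta>0$. The derivative of $-\log\bar\Phi$ is bounded below by a positive constant on $[-1,\infty)$, so $\hat t-t=O_P(d^{-\eta})$. As $t=O(\sqrt{\log d})$,
$$\hat t\varphi(\hat t)/\varphi(t)=t+o_P(1).\tag{4}$$

Consequently, except with vanishing probability, Rule 1 is used only if $\tau_*\ge\tau_1$, Rule 2 only if $\tau_*\le\tau$, and Rule 3 only if $\tau\le\tau_*\le\tau_1$. Up to $o(1)$, the risk is at most the sum of the unconditional risks of the rules that can be used.

*Step 2: the score.* Suppose that $\tau_*\le\tau_1$. Given $Y_1$, the summands of $\hat w$ are i.i.d. with mean $\varphi(t)w$. For any unit vector $e$,
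$$\mathbb E[(Y_2-Y_1)^2\langle X_2,e\rangle^2]\le\mathbb E[Y_2\langle X_2,e\rangle^2]+\bar\Phi(t)\le t\varphi(t)+2\bar\Phi(t)\le(t+3)\varphi(t).$$
So any random vector $T$ independent of the source sample satisfies
$$\mathbb E\Big\langle\frac{\hat w}{\varphi(t)}-w,\,T\Big\rangle^2\le\frac{(t+3)\,\mathbb E\|T\|^2}{(n-1)\varphi(t)}=d^{\kappa\tau_*^2-\nu+o(1)}\,\mathbb E\|T\|^2.$$
Whenever the right side tends to zero, (4) gives
$$\psi(T)/\varphi(t)=\langle w,T\rangle-t+o_P(1).\tag{5}$$

*Step 3: Rules 1 and 2.* If $\tau_*\ge\tau_1$, the majority label is $0$ with probability tending to one. Its target risk is at most $\bar\Phi(t-s)\to0$.

If $\tau_*\le\tau$, then (5) applies to $T=x$, since $\mathbb E\|x\|^2\le d+s^2$ and $\nu-\kappa\tau^2>1$. The true score $\langle w,x\rangle-t$ is normal with variance $1$. So the error probability of Rule 2 tends to zero. This settles the case $\nu>\kappa+1$.

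*Step 4: Rule 3.* Suppose that $\tau\le\tau_*\le\tau_1$. Since $c>0$, we have $m'=\Omega(d/\log^2d)$. The vectors $g$, $\tilde\theta$ and $\hat v$ are independent, so
$$\mathbb E\|\Pi(x)\|^2\le2(s^2+d/m')+2(1+1/m')=O(\log^2d).$$
Hence (5) applies to $T=\Pi(x)$. Both $\langle w,\tilde\theta-\theta\rangle$ and $\langle\hat v,\tilde\theta-\theta\rangle$ are $\mathcal N(0,1/m')$. Writing $r=\langle w,\hat v\rangle$, we get
$$\psi(\Pi(x))/\varphi(t)=u+r\langle\hat v,g\rangle+o_P(1).$$
If $|u_*|=\infty$, this score and the true score both have the sign of $u$ with probability tending to one, and the risk vanishes.

Otherwise $\langle w,\theta\rangle/s\to\tau_*$, and so $\sigma_*\ge\tau_*>0$. The mean $\bar X$ that defines $\hat v$ uses $(1-o(1))m$ points. In probability, $\langle w,\bar X\rangle/s\to\tau_*$ and $\|\bar X\|^2/s^2\to\sigma_*^2+1/c$. Therefore, in probability,
$$r\to r_*=\frac{\tau_*}{\sqrt{\sigma_*^2+1/c}}\ge\tau\sqrt b>0.$$
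Let $Z,Z'$ be independent standard normals. The estimated and true scores converge jointly in law to
$$u_*+r_*Z\qquad\text{and}\qquad u_*+r_*Z+\sqrt{1-r_*^2}\,Z'.$$
Neither limit has an atom at zero. So the risk tends to $0$ if $r_*=1$, and otherwise to
$$\mathbb E\,\bar\Phi\Big(\frac{|u_*+r_*Z|}{\sqrt{1-r_*^2}}\Big).$$
As a function of $u_*$, this is a convolution of two symmetric unimodal functions, and so it is largest at $u_*=0$ (Anderson, 1955). There it equals $\arccos(r_*)/\pi\le\arccos(\tau\sqrt b)/\pi$. Letting $\tau\uparrow\tau_0$ gives the claim. ∎

### C.3 Proof of Corollary 5.1

For $\nu\notin\{\kappa,\kappa+1\}$, the limit in Theorem 5.1 is greater than $\epsilon$ when $\nu<\nu^*$, and less than $\epsilon$ when $\nu>\nu^*$. Since $\mathcal R(n,m)$ is nonincreasing in $n$, the claim follows. ∎
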